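\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sphere}{\textsc{Sphere}}
\newcommand{\step}{\textsc{Step}}
\DeclareMathOperator{\dist}{dist}

\title{A Swarm Size Threshold for Finite First Hitting Time\\ in Particle Swarm Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehre and Witt showed that the basic particle swarm optimiser (PSO) can have infinite expected first hitting time (FHT), and added noise to repair this. We ask whether a larger swarm can replace the noise when the objective function is evaluated on a grid. The answer is a sharp threshold. Let $\kappa\in(0,\infty)$ be the order at which the moments of a stagnating particle become unstable. The basic PSO with $m$ particles has finite expected FHT on all step functions if and only if $m>\kappa+1$. This holds in every dimension, includes multimodal functions, and needs no stagnation assumption. The probability of failing for $t$ iterations is at most $t^{-(m-1)/\kappa+o(1)}$, and the exponent is attained on the rounded \sphere{} function. With the standard parameters, two particles find a global optimum almost surely, three can still need infinite expected time, and five never do.
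\end{abstract}

\section{Introduction}

In Particle Swarm Optimisation (PSO) \cite{KE}, each of $m$ particles is accelerated towards its personal best position $P$ and towards the global best position $G$. Much of the theory assumes that these two attractors are fixed. Under this stagnation assumption one knows when the mean and the variance of a particle are stable \cite{JLY,Poli}, and almost sure stability is decided by a Lyapunov exponent \cite{HEJ,BRW}. Blackwell and Bratton \cite{BB} observed that a stagnating particle makes bursts on all scales, which give its position a power-law tail. Such tails are typical of the random recursions studied by Kesten \cite{Kesten}. Rhee et al.\ \cite{RRS} proved that the tail index of such a recursion also governs its mean exit times, and Herrmann et al.\ \cite{HEJ} suggested that fat tails help a swarm to leave local minima.

Lehre and Witt \cite{LW} argued that a PSO should be judged by its expected first hitting time (FHT) of a near-optimal point. They showed that the expected FHT on the one-dimensional \sphere{} function can be infinite with one or two particles, and expected their argument to extend to larger swarms. For a Noisy PSO, they obtained a finite expected FHT on a one-sided, one-dimensional \sphere. They also refuted a claim of mean square convergence from \cite{JLY}, using a function that is constant except at two points. On this plateau a personal best never moves, so its particle keeps a positive variance.

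Later positive results mostly change the algorithm. Schmitt and Wanka \cite{SW} obtain almost sure convergence to a local optimum for the basic PSO in one dimension, and in higher dimensions after adding forced random moves. Convergence to the vicinity of a global optimum is known for regularised models with many particles \cite{HQR,BHK}, and expected runtimes are known for variants with discrete update rules \cite{SuW,MRSW}. We know of no earlier proof of finite expected FHT for the basic PSO on a class of multimodal functions.

This paper starts from the observation that the plateau in the counterexample of \cite{LW} does the same job as the noise in the Noisy PSO: it keeps a particle moving. Plateaus appear whenever search points are rounded before evaluation. A standard example is the benchmark \step{} \cite{YLL}, which is \sphere{} evaluated at the nearest integer point. We therefore ask: \emph{do plateaus give the basic PSO a finite expected FHT, and how many particles does this take?}

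Let $\kappa$ be the tail index of a stagnating particle, and let $T$ be the hitting time in iterations. We prove that
\begin{equation}\label{eq:main}
\Pr[T>t]=t^{-(m-1)/\kappa+o(1)}.
\end{equation}
The upper bound holds on every step function, and the lower bound under a mild condition that \step{} satisfies. The exponent does not depend on the function or the dimension. Informally, all personal bests agree up to $\rho$ in one coordinate with probability about $\rho^{m-1}$, and the swarm then waits about $\rho^{-\kappa}$ iterations for a burst of constant size. The main work is to show that the updates of the attractors offer no cheaper way for the swarm to contract.

Section~\ref{sec:stag} proves the lower bound, which makes the expected FHT infinite for $m\le\kappa+1$. Section~\ref{sec:ms} limits how fast a swarm can contract, and shows that mean square convergence fails on every step function. Section~\ref{sec:fht} proves the upper bound. It follows that rounding the evaluated points gives a finite expected FHT on every continuous function with bounded sublevel sets, provided that $m>\kappa+1$.

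\section{Preliminaries}\label{sec:prel}

We minimise a function $f:\R^n\to\R$. The parameters satisfy $0<\omega<1$ and $\varphi_1,\varphi_2,\alpha>0$.

\paragraph{Basic PSO.}
For each particle $i\in[m]$ and dimension $j\in[n]$, draw $X^{(i)}_{0,j}$ and $V^{(i)}_{0,j}$ independently and uniformly from $[-\alpha,\alpha]$, and set $P^{(i)}_0=X^{(i)}_0$. For $u\ge0$, let
\begin{align*}
V^{(i)}_{u+1,j}&=\omega V^{(i)}_{u,j}+\varphi_1R\,(P^{(i)}_{u,j}-X^{(i)}_{u,j})+\varphi_2S\,(G_{u,j}-X^{(i)}_{u,j}),\\
X^{(i)}_{u+1,j}&=X^{(i)}_{u,j}+V^{(i)}_{u+1,j},
\end{align*}
where $R,S$ are independent and uniform on $[0,1]$, and are drawn afresh for each $u,i,j$. Set $P^{(i)}_{u+1}=X^{(i)}_{u+1}$ if $f(X^{(i)}_{u+1})<f(P^{(i)}_u)$, and $P^{(i)}_{u+1}=P^{(i)}_u$ otherwise. The global best $G_u$ is a personal best of least value at time $u$. Ties for $G_u$ may be broken by any rule under which $G$ changes only when some personal best does.

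This is the algorithm of \cite{LW}, with the attractors updated without delay, as in their stagnation proofs. It matters below that a personal best is replaced only on strict improvement. We write $\F_u$ for the history up to time $u$.

\paragraph{Step functions.}
A \emph{cell} is a set $z+[-\frac12,\frac12)^n$ with $z\in\mathbb Z^n$. It is a product of $n$ intervals, its \emph{sides}, whose endpoints lie in $\W=\mathbb Z+\frac12$. We call $f$ a \emph{step function} if it is constant on each cell and $\{y:f(y)<f(x)\}$ is bounded for every $x$. An example is $\step(x)=\sum_j\lfloor x_j+\frac12\rfloor^2$. A step function attains its minimum $f^*$. Given $\epsilon>0$, let $T$ be the first iteration in which some particle has $f(X^{(i)}_T)<f^*+\epsilon$. The FHT, which counts function evaluations, lies between $mT$ and $m(T+1)$.

Call a cell \emph{relevant} if it meets $[-\alpha,\alpha]^n$ or is better than a cell that does. There are finitely many relevant cells, and they contain all attractors at all times. A time $u\ge1$ is an \emph{update time} if $P^{(i)}_u\ne P^{(i)}_{u-1}$ for some $i$. There are at most $H$ update times, where $H$ is $m$ times the number of relevant cells.

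The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f,n,m$, the parameters and fixed exponents, but never on time or on the current state.

\paragraph{Frozen particles.}
The copy of a particle \emph{frozen} at time $u$ uses the same random numbers as the particle, but keeps the attractors of time $u$ forever. The two have the same position and velocity up to and including the next update time. Given $\F_u$, all coordinates of all frozen copies are independent.

Consider one coordinate of a frozen particle with attractors $p,g$. Put
\[
\mu=\frac{\varphi_1p+\varphi_2g}{\varphi_1+\varphi_2},\qquad
\rho=\frac{\varphi_1\varphi_2\,|p-g|}{\varphi_1+\varphi_2},\qquad
Z_u=\begin{pmatrix}X_u-\mu\\X_u-V_u-\mu\end{pmatrix}.
\]
With $\xi_u=\varphi_1R_u+\varphi_2S_u$, the update equations become
\begin{equation}\label{eq:rec}
Z_u=A_uZ_{u-1}+B_ue_1,\qquad
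A_u=A(\xi_u)=\begin{pmatrix}1+\omega-\xi_u&-\omega\\1&0\end{pmatrix},
\end{equation}
where $B_u=\pm\rho(R_u-S_u)$, with the sign of $p-g$. Let $\Pi_u=A_u\cdots A_1$ and
\[
\Lambda(s)=\lim_{u\to\infty}(E\|\Pi_u\|^s)^{1/u},\qquad
\kappa=\sup\{s>0:\Lambda(s)<1\}.
\]
We assume throughout that $\Lambda(s)<1$ for some $s>0$. This is the usual condition of a negative Lyapunov exponent. The function $\log\Lambda$ is finite and convex, and vanishes at $0$. Hence $\Lambda<1$ on $(0,\kappa)$, and $\Lambda(\kappa)=1$ if $\kappa<\infty$. Three facts help to locate $\kappa$.

\begin{itemize}
\item Mean square stability means $\kappa>2$. For $\varphi_1=\varphi_2=\varphi$, this holds exactly when $\varphi(7-5\omega)<12(1-\omega^2)$; see \cite[Lemma~2.1]{APT}.

\item If $\Phi:=\varphi_1+\varphi_2>2(1-\omega)$, then $\kappa<\infty$. Indeed, as $l\to\infty$, the matrix $A(0)^lA(\Phi)$ tends to a matrix with eigenvalues $0$ and $1-\Phi/(1-\omega)<-1$. Fix a large $l$. All matrices close to $A(0)^lA(\Phi)$ preserve a common cone around the dominant eigenvector, and on it they stretch the dominant coordinate by at least some $a>1$. Hence $\Lambda(s)^{l+1}\ge ca^s$, with $c$ independent of $s$.

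\item The standard parameters $\omega=0.7298$, $\varphi_1=\varphi_2=1.49618$ have $2<\kappa<4$ (compare \cite{Poli}). For the upper bound, note that the moments $M_l=E(y_1^ly_2^{4-l})$ of $y=\Pi_uz$ evolve by the $5\times5$ matrix $\mathbf M$ given by
\[
M_l\mapsto\sum_{r=0}^l\binom lr E[(1+\omega-\xi)^r](-\omega)^{l-r}M_{4-l+r}.
\]
One computes $\det(I-\mathbf M)\approx-0.44$. So $\mathbf M$ has a real eigenvalue above $1$, and $\Lambda(4)>1$.
\end{itemize}

Estimates like the following are standard for products of random matrices \cite{Kesten,GL}. We include short proofs. Write $\pi_l=(\Pi_l)_{11}$, so that $\Pi_le_1=(\pi_l,\pi_{l-1})^\top$ with $\pi_0=1$ and $\pi_{-1}=0$.

\begin{lemma}\label{lem:prod}
\begin{enumerate}
\item[(a)] For $0<s<\kappa$ there is $\gamma<1$ with $E\|\Pi_u\|^s\le C\gamma^u$. If $Z_0$ is fixed and $Z_u=A_uZ_{u-1}+B_ue_1$ for arbitrary random variables with $|B_u|\le\rho$, then $E\|Z_u\|^s\le C(\gamma^u\|Z_0\|^s+\rho^s)$.
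\item[(b)] If $\kappa<\infty$, then $E\|\Pi_u\|^\kappa\le C$ for all $u$, and $E\|\Pi_uz\|^\kappa\ge c\|z\|^\kappa$ for $u\ge2$.
\item[(c)] If $\kappa<\infty$, there are $c_0,K_0>0$ such that, for all $x\ge2$,
\[
\Pr[\,|\pi_l|\ge x\text{ for some }l\le K_0\log x\,]\ge c_0x^{-\kappa}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\Lambda(s)<1$. For the second, apply Minkowski's inequality (or subadditivity, if $s<1$) to
\begin{equation}\label{eq:path}
\|Z_u\|\le\|\Pi_uZ_0\|+\rho\sum_{k=1}^u\|A_u\cdots A_{k+1}\|.
\end{equation}

(b) Let $v,z$ be unit vectors and write $\Pi_2z=(y_2,y_1)^\top$. Almost surely $y_1\ne0$, and given $\xi_1$ the variable $y_2$ then has a density. So $\langle v,\Pi_2z\rangle\ne0$ almost surely. By compactness, $E|\langle v,\Pi_2z\rangle|^\kappa\ge c$ uniformly in $v$ and $z$. Taking for $v$ a top right singular vector of a fixed matrix $M$ gives
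\[
E\|M\Pi_2z\|^\kappa\ge c\|M\|^\kappa.
\]
For $a_u=E\|\Pi_u\|^\kappa$, this yields $E\|\Pi_{u+2}z\|^\kappa\ge ca_u$ and $a_{u+2+k}\ge ca_ua_k$. Iterating the latter gives $1=\Lambda(\kappa)^{u+2}\ge ca_u$. Submultiplicativity gives $a_u\ge\Lambda(\kappa)^u=1$.

(c) Let $h=\lfloor K_0\log x\rfloor\ge2$, and let $\nu$ be the first $l$ with $|\pi_l|\ge x$. Then $\|\Pi_\nu e_1\|\le Cx$, and $\|\Pi_he_1\|\le2x$ if $\nu>h$. By (b), and by (a) with $s=\kappa/2$,
\[
c\le E\|\Pi_he_1\|^\kappa\le Cx^\kappa\Pr[\nu\le h]+Cx^{\kappa/2}\gamma^h.
\]
The last term is at most $c/2$ if $K_0$ is large.
\end{proof}

\section{Stagnation}\label{sec:stag}

We first show that small swarms have infinite expected FHT. Call a cell a \emph{trap} if it meets $(-\alpha,\alpha)^n$, its value is at least $f^*+\epsilon$, and for some $j$ no cell with the same $j$-th side is better.

\begin{theorem}\label{thm:lower}
Let $f$ be a step function with a trap. For every finite $s\in(0,\kappa]$ and all $t\ge1$,
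\[
\Pr[T>t]\ge c\,t^{-(m-1)/s}.
\]
In particular, the expected FHT is infinite if $m\le\kappa+1$.
\end{theorem}

On \step, the cell around $(1,0,\dots,0)$ is a trap if $\alpha>\frac12$ and $\epsilon\le1$. Every step function with a unique optimal cell has a trap when $\epsilon$ is small and $\alpha$ is large: fix a first side that differs from that of the optimal cell, and take a best cell with this side.

The proof needs a bound on the exit time of a frozen particle. We use a supermartingale, in the spirit of \cite{RRS}.

\begin{lemma}\label{lem:exit}
For finite $s\in(0,\kappa]$, $r>0$ and $t\ge1$, the process \eqref{eq:rec} satisfies
\[
\Pr\Big[\max_{u\le t}\|Z_u\|\ge r\Big]\le C(\|Z_0\|^s+t\rho^s)/r^s.
\]
\end{lemma}

\begin{proof}
Define $U(z)=\sum_{u\ge0}E\|\Pi_uz\|^s$ if $s<\kappa$, and $U(z)=\liminf_uE\|\Pi_uz\|^s$ if $s=\kappa$. By Lemma~\ref{lem:prod}, $c\|z\|^s\le U(z)\le C\|z\|^s$. Also $EU(A_1z)\le U(z)$, where we use Fatou's lemma if $s=\kappa$. For every matrix $M$,
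\[
\|M(z+b)\|^s\le\|Mz\|^s+C\|M\|^s\big(\|b\|^s+\ind_{s>1}\|b\|\,\|z\|^{s-1}\big).
\]
It follows that
\[
E(U(Z_{u+1})\mid Z_0,\dots,Z_u)\le U(Z_u)+C\rho^s+C\ind_{s>1}\,\rho\|Z_u\|^{s-1}.
\]
For $s>1$, Lemma~\ref{lem:prod}(a) with exponent $s-1$ gives
\[
\sum_{u<t}\rho E\|Z_u\|^{s-1}\le C(\rho\|Z_0\|^{s-1}+t\rho^s)\le C(\|Z_0\|^s+t\rho^s).
\]
Let $\nu$ be the first time with $\|Z_\nu\|\ge r$. Summing the drift up to time $\nu\wedge t$, we obtain $cr^s\Pr[\nu\le t]\le EU(Z_{\nu\wedge t})\le C(\|Z_0\|^s+t\rho^s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $j=1$ in the definition of the trap. Choose a cube $a+[-2r,2r]^n$ contained in both the trap and $(-\alpha,\alpha)^n$. Let $\eta\le r/2$ be a small constant and put $\delta=\eta t^{-1/s}$. With probability at least $c\delta^{m-1}$, all particles satisfy
\[
X^{(i)}_0\in a+[-r,r]^n,\qquad|X^{(i)}_{0,1}-X^{(1)}_{0,1}|\le\delta,\qquad|V^{(i)}_{0,1}|\le\eta.
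\]
Condition on such an initial state and freeze all particles at time $0$. In the first coordinate, each has $|\mu-a_1|\le r$, $\rho\le C\delta$ and $\|Z_0\|\le C\eta$. By Lemma~\ref{lem:exit}, all first coordinates stay within $2r$ of $a_1$ until time $t$ with probability at least $1-C(\eta/r)^s$. This is at least $\frac12$ for small $\eta$.

On this event no frozen copy visits a cell better than the trap. So there is no update up to time $t$, the swarm agrees with its frozen copy, and $T>t$. For $2\le m\le\kappa+1$, the choice $s=m-1$ gives $\sum_t\Pr[T>t]=\infty$. For $m=1$ any $s$ does.
\end{proof}

\section{Mean Square Convergence}\label{sec:ms}

To bound $T$ from above, we must keep the personal bests apart while they move. For $z\in\R^m$ let
\[
F(z)=\prod_{i=1}^m\dist\big(z_i,\W\cup\{z_1,\dots,z_{i-1}\}\big).
\]
The \emph{spread} of the swarm at time $u$ is
\[
F_u=\prod_{j=1}^nF\big(P^{(1)}_{u,j},\dots,P^{(m)}_{u,j}\big).
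\]
All factors are at most $\frac12$. Hence, in every coordinate, the personal bests have distance at least $F_u$ from each other and from $\W$. From now on we fix $\theta\in(0,1)$, and read $0^{-\theta}$ as $\infty$.

\begin{theorem}\label{thm:spread}
Let $f$ be a step function. For each integer $h\ge0$ there is a constant $C$ such that $EF_h^{-\theta}\le C$ and, for all $u\ge0$,
\begin{equation}\label{eq:spread}
E\big(\ind\{u+1\text{ is not an update time}\}\,F_{u+h}^{-\theta}\mid\F_u\big)\le CF_u^{-\theta}.
\end{equation}
If $m\ge2$, the swarm does not converge in probability, and hence not in mean square, to its final global best.
\end{theorem}

Thus the failure of convergence found in \cite{LW} for a special configuration occurs on all step functions, under random initialisation. For our purposes, the important point is that the right-hand side of \eqref{eq:spread} involves neither positions nor velocities.

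The difficulty is that a particle which has just improved the global best makes its next move deterministically. We deal with this by also tracking the points to which inertia alone would carry each particle. First we show that the arguments of $F$ can be treated one at a time.

An \emph{obstacle set} $O$ is the union of $\W$ and at most $m$ further points. Put $d_O(x)=\dist(x,O)$. For a random variable $y$ and a number $z$, we write $y\prec z$ if $E\,d_O(y)^{-\theta}\le Cd_O(z)^{-\theta}$ for all obstacle sets $O$.

\begin{lemma}\label{lem:sym}
Permuting the arguments of $F$ changes its value by at most a constant factor. If $y_1,\dots,y_m$ are independent and $y_i\prec z_i$ for all $i$, then $EF(y)^{-\theta}\le CF(z)^{-\theta}$.
\end{lemma}

\begin{proof}
Consider two adjacent arguments at distance $d$ from each other. Let $a,b$ be their distances to the union of $\W$ and the earlier arguments. Swapping them replaces $a\min\{b,d\}$ by $b\min\{a,d\}$, and changes no other factor. We have $a\min\{b,d\}\le2b\min\{a,d\}$. This is clear if $a\le d$, and otherwise it follows from $a\le b+d$. This proves the first claim.

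Consequently, up to a constant factor, $F(z)$ is the product of a function of $(z_k)_{k\ne i}$ and $d_O(z_i)$, where $O=\W\cup\{z_k:k\ne i\}$. Now replace $y_i$ by $z_i$ for one index after another, each time conditioning on the other arguments.
\end{proof}

For one coordinate of one particle, define the \emph{look-ahead points}
\[
L_k(u)=X_u+\beta_kV_u,\qquad\beta_k=\omega+\dots+\omega^k,\quad\beta_0=0.
\]

\begin{lemma}\label{lem:step}
For a particle or a frozen copy, and for every obstacle set $O$,
\[
E\big(d_O(L_k(u+1))^{-\theta}\mid\F_u\big)\le C\big(d_O(L_{k+1}(u))+\min\{|X_u-P_u|,1\}\big)^{-\theta}.
\]
In particular, $L_k(u+1)\prec L_{k+1}(u)$ given $\F_u$.
\end{lemma}

\begin{proof}
Since $\beta_{k+1}=\omega(1+\beta_k)$, we have $L_k(u+1)=L_{k+1}(u)+W$ with
\[
W=(1+\beta_k)\big(\varphi_1R(P_u-X_u)+\varphi_2S(G_u-X_u)\big).
\]
Put $w=(1+\beta_k)(\varphi_1|P_u-X_u|+\varphi_2|G_u-X_u|)$ and $d=d_O(L_{k+1}(u))$. Then $|W|\le w$. If $w>0$, then $W$ has density at most $2/w$.

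If $d\ge2w$, then $d_O(L_k(u+1))\ge d/2\ge(d+w)/3$. Suppose that $d<2w$. At most $m+2w+3$ points of $O$ lie within $w+1$ of $L_{k+1}(u)$. So for $y\le1$,
\[
\Pr[d_O(L_k(u+1))\le y\mid\F_u]\le\frac{4y(m+2w+3)}{w}\le\frac{Cy}{\min\{w,1\}}.
\]
As $\theta<1$, the expectation is at most $C\min\{w,1\}^{-\theta}$, and here $d\le2\min\{w,1\}$. In both cases the claim follows from $w\ge\varphi_1|P_u-X_u|$.
\end{proof}

After two steps with the same attractors, the look-ahead points can be compared with the personal best, whatever the state was before.

\begin{lemma}\label{lem:reset}
Given $\F_u$, the copy frozen at time $u$ satisfies $L_k(u+2)\prec P_u$.
\end{lemma}

\begin{proof}
Fix $O$ and put $P=P_u$, $d=d_O(P)\le\frac12$ and $\eta=(1-\omega)/4$. By Lemma~\ref{lem:step} at time $u+1$, it suffices to show $E(Y^{-\theta}\mid\F_u)\le Cd^{-\theta}$ for
\[
Y=d_O(L_{k+1}(u+1))+\min\{|X_{u+1}-P|,1\}.
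\]
If $|X_u-P|\ge\eta d$, this follows from Lemma~\ref{lem:step} at time $u$. Otherwise we claim that $Y\ge\eta d$. This is immediate if $|X_{u+1}-P|\ge\eta d$. In the remaining case,
\[
|L_{k+1}(u+1)-P|=\big|(1+\beta_{k+1})(X_{u+1}-P)-\beta_{k+1}(X_u-P)\big|\le\frac{2\eta d}{1-\omega}=\frac d2,
\]
so the first term of $Y$ is at least $d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Define
\[
\Theta_k(u)=\prod_{j=1}^n\sum_zF(z)^{-\theta},
\]
where the $j$-th sum runs over the $(k+2)^m$ ways of choosing each $z_i$ from the list $P_u,L_0(u),\dots,L_k(u)$ of particle $i$ in dimension $j$. Clearly $F_u^{-\theta}\le\Theta_0(u)$. We claim that, for each fixed $k$,
\begin{align}
E\Theta_k(0)&\le C,\label{eq:t0}\\
E(\Theta_k(u+1)\mid\F_u)&\le C\Theta_{k+1}(u),\label{eq:t1}\\
E\big(\ind\{u+1\text{ is not an update time}\}\,\Theta_k(u+2)\mid\F_u\big)&\le CF_u^{-\theta}.\label{eq:t2}
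\end{align}
At time $0$, every list entry has density at most $1/(2\alpha)$, and the lists are independent. This gives \eqref{eq:t0}.

For \eqref{eq:t1}, note that $P_{u+1}$ equals $P_u$ or $L_0(u+1)$. At the cost of a factor $2^{mn}$ we may therefore put $P_u$ in place of $P_{u+1}$ in all lists. The new lists are independent given $\F_u$, and Lemmas~\ref{lem:sym} and~\ref{lem:step} apply.

On the event in \eqref{eq:t2}, the positions and velocities at time $u+2$ are those of the copies frozen at time $u$, and $P_{u+2}$ equals $P_u$ or $L_0(u+2)$. We make the same replacement, pass to the frozen copies and drop the indicator. Then Lemmas~\ref{lem:sym} and~\ref{lem:reset} give \eqref{eq:t2}.

Iterating \eqref{eq:t1} and finishing with \eqref{eq:t0} or \eqref{eq:t2} proves the two bounds of the theorem. For $h\le1$, inequality \eqref{eq:spread} is trivial.

Finally, let $m\ge2$. Almost surely the sequence $F_u$ is positive and eventually constant. So there is $y>0$ with $\Pr[F_u\ge y]\ge\frac12$ for all $u$. If $F_u\ge y$, some particle has $|P^{(i)}_{u,1}-G_{u,1}|\ge y$, and then $X^{(i)}_{u+1,1}$ has conditional density at most $C/y$. Hence $\max_i\|X^{(i)}_{u+1}-G_u\|\ge cy$ with probability at least $\frac14$, for every $u$. Since $G_u$ is eventually constant, the last claim follows.
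\end{proof}

\section{Finite First Hitting Time}\label{sec:fht}

We now show that the exponent in Theorem~\ref{thm:lower} is the worst possible.

\begin{theorem}\label{thm:upper}
Let $\kappa<\infty$ and $m\ge2$. On every step function, for all $n$, $\alpha$ and $\epsilon$,
\[
\Pr[T>t]\le t^{-(m-1)/\kappa+o(1)}\qquad(t\to\infty).
\]
In particular, the FHT is almost surely finite, and its expectation is finite if $m>\kappa+1$.
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, every step function with a trap satisfies \eqref{eq:main} and has finite expected FHT \emph{if and only if} $m>\kappa+1$. For mean square stable parameters, three particles are therefore never enough on such a function. For the standard parameters, five are always enough.

Summing \eqref{eq:spread} over all times before an update would lose a power of $t$. We avoid this by summing only over the times at which an update is within reach. Lemma~\ref{lem:local} shows that a frozen particle lands in a cell almost as often as it has the cell within reach. It follows that there are few such times (Lemma~\ref{lem:open}), and hence that the spread is rarely small (Lemma~\ref{lem:all}).

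Fix a constant $Q$ with $\min\{Q,Q\kappa/2-1\}\ge(m-1)/\kappa$. Let $t$ be sufficiently large and put $N=\lceil K\log t\rceil$, where the constant $K$ is chosen below. We write $\ell$ for any quantity of the form $\exp(C(\log N)^2)$. Thus $\ell=t^{o(1)}$, and $\ell$ absorbs constants, powers of $N$ and fixed powers of itself. Let $\gamma$ be as in Lemma~\ref{lem:prod}(a) for $s=\kappa/2$.

By \eqref{eq:rec} there is a constant $\Gamma$ such that, in each coordinate, the next two positions of a frozen particle in state $Z$ lie within $\Gamma(\|Z\|+\rho)$ of $\mu$. We say that an interval $I$ is \emph{within reach} if $\dist(\mu,I)\le\Gamma(\|Z\|+\rho)$. The next lemma is a local, finite-time form of Kesten's power law.

\begin{lemma}\label{lem:local}
Consider one coordinate of a frozen particle whose attractors lie in relevant cells, with $\rho\ge t^{-2Q}$ and $\|Z_0\|\le t^{2Q}$. Let $I$ be a side of a relevant cell, and put $r=\rho+\dist(\mu,I)$ and $q=(\rho/r)^\kappa$. If $K$ is large enough, then
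\[
\Pr[I\text{ is within reach at time }N]\le\ell q
\qquad\text{and}\qquad
\Pr[X_N\in I]\ge q/\ell.
\]
\end{lemma}

\begin{proof}
We have $t^{-2Q}\le r\le C$ and $q\ge ct^{-2Q\kappa}$. For large $K$, Lemma~\ref{lem:prod}(a) gives
\begin{equation}\label{eq:forget}
\Pr[\|\Pi_NZ_0\|>t^{-3Q}]\le C\gamma^Nt^{5Q\kappa/2}\le t^{-3Q\kappa}=o(q/\ell).
\end{equation}

\emph{Upper bound.} If $\dist(\mu,I)\le2\Gamma\rho$, then $q\ge c$ and there is nothing to prove. Otherwise $I$ is within reach only if $\|Z_N\|\ge cr$. Outside the event in \eqref{eq:forget}, one of the $N$ products in the sum in \eqref{eq:path} must then have norm at least $cr/(\rho N)$. By Lemma~\ref{lem:prod}(b), this has probability at most $CN^{1+\kappa}q$.

\emph{Lower bound.} The set $(I-\mu)\cap[-2r,2r]$ contains an interval of length $\min\{r,1\}\ge cr$. Let $J$ be the middle half of this interval. By \eqref{eq:forget}, it suffices to show $\Pr[Y\in J]\ge q/\ell$ for
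\[
Y=\sum_{k=1}^N(A_N\cdots A_{k+1})_{11}B_k.
\]
With $D=\operatorname{diag}(1,-\omega)$ we have $A_k^\top=DA_kD^{-1}$, and so $(A_1\cdots A_l)_{11}=\pi_l$. After reversing the order of the $N$ steps, we may therefore assume that
\[
Y=\sum_{l=0}^{N-1}\pi_lB_{l+1}.
\]
We will make one term of this sum large and all the others small.

Put $x=16r/\rho$ and $x'=x/(16N)\ge1/N$. Let $\nu$ be the first $l$ with $|\pi_l|\ge x$. For a large constant $C_1$, let $b=C_1N^{1/\kappa}$ and $h=\lceil C_1\log N\rceil$. Consider the following events, which depend only on $\xi_1,\dots,\xi_N$:
\begin{enumerate}
\item[(i)] $\nu<N$ and $\xi_{\nu+1}/(\varphi_1+\varphi_2)\in[\frac14,\frac34]$;
\item[(ii)] $|\pi_l|\le bx$ for all $l<N$;
\item[(iii)] at most $h$ indices $l<N$ satisfy $|\pi_l|>x'$.
\end{enumerate}
For large $K$ we have $N>K_0\log x$. So (i) has probability at least $c_0x^{-\kappa}/4$ by Lemma~\ref{lem:prod}(c). By Lemma~\ref{lem:prod}(b), (ii) fails with probability at most $CN(bx)^{-\kappa}$.

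For (iii), let $\nu'$ be the first $l$ with $|\pi_l|>x'$. Then $\Pr[\nu'<N]\le CN^{1+\kappa}x^{-\kappa}$ and $\|\Pi_{\nu'}e_1\|\le\max\{1,Cx'\}\le CNx'$. If (iii) fails, then $\nu'<N$ and $\|A_l\cdots A_{\nu'+1}\|\ge1/(CN)$ for some $l\ge\nu'+h$. Given the past at time $\nu'$, the latter has probability at most $CN^{\kappa/2}\gamma^h$. For large $C_1$, each of (ii) and (iii) thus fails with probability at most $c_0x^{-\kappa}/16$. All three events therefore hold with probability at least $c_0x^{-\kappa}/8\ge cq$.

Condition on values of $\xi_1,\dots,\xi_N$ that satisfy (i)--(iii). The pairs $(R_l,S_l)$ remain independent. Each is uniform on a segment in the unit square which has direction $(\varphi_2,-\varphi_1)$ and meets the diagonal $R=S$. So $R_l-S_l$ is uniform on a subinterval of $[-1,1]$ containing $0$. By (i), this subinterval contains $[-\frac14,\frac14]$ when $l=\nu+1$.

With probability at least $(32bN)^{-h}\ge1/\ell$, every $l\ne\nu$ with $|\pi_l|>x'$ has $|R_{l+1}-S_{l+1}|\le1/(16bN)$. Then every term of $Y$ with $l\ne\nu$ is at most $r/N$ in absolute value, so these terms sum to a point of $[-r,r]$. Since $x\le|\pi_\nu|\le Cx$, the remaining term is uniform on an interval that contains $[-4r,4r]$ and has length at most $Cr$. It brings $Y$ into $J$ with probability at least $|J|/(Cr)\ge c$.
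\end{proof}

Let $\zeta$ be the first time $u$ at which $F_u<t^{-Q}$, or some coordinate of a position or velocity exceeds $t^Q$ in absolute value. Before $\zeta$, all states satisfy $\|Z\|\le t^{2Q}$ and exactly one particle has $P=G$. Lemma~\ref{lem:local} then applies to every coordinate of every other particle.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\dots$ be the update times, with $\tau_k=\infty$ if there are fewer than $k$. Call a time \emph{open} if some particle has within reach all $n$ sides of a cell that is better than its personal best. If $u+2$ is an update time and $u+1$ is not, then $u$ is open.

\begin{lemma}\label{lem:open}
On the event $\tau_k<\zeta$, the expected number of open times in $[\tau_k,\tau_{k+1}\wedge\zeta)$, given $\F_{\tau_k}$, is at most $\ell$.
\end{lemma}

\begin{proof}
Condition on $\F_{\tau_k}$ and put $\tau=\tau_{k+1}\wedge\zeta$. As there are finitely many relevant cells, it suffices to consider one particle and one cell that is better than its personal best.

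Suppose first that the particle has $P=G$. The cell does not contain $G$. So in some dimension, its side has distance at least $F_{\tau_k}\ge t^{-Q}$ from $\mu$. Here $\rho=0$. By Lemma~\ref{lem:prod}(a), the frozen copy has this side within reach after $v$ steps with probability at most $\min\{1,C\gamma^vt^{3Q\kappa/2}\}$. The sum over $v$ is $O(\log t)$.

For any other particle, let $q$ be the product of the $n$ values given by Lemma~\ref{lem:local}. It does not change before $\tau$. At any time $v\in[\tau_k,\tau)$, the copy frozen at $v$ lies in the cell at time $v+N$ with conditional probability at least $q/\ell$. In that case $\tau\le v+N$. Hence $E(\tau-\tau_k)\le N\ell/q$.

Likewise, the conditional probability that $v+N<\tau$ and all sides of the cell are within reach at time $v+N$ is at most $\ell q$. Counting the first $N$ times separately, the expected number of open times due to this particle and cell is at most $N+\ell q\,E(\tau-\tau_k)\le N+N\ell^2$.
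\end{proof}

\begin{lemma}\label{lem:all}
For $0\le k\le H$, we have
$D_k:=E\big(F_{\tau_k}^{-\theta}\,\ind\{\tau_k\le\zeta,\ \tau_k<\infty\}\big)\le\ell$.
\end{lemma}

\begin{proof}
Suppose that $\tau_k$ is finite and at most $\zeta$. If all of $1,\dots,\tau_k$ are update times, then $\tau_k=k$. Otherwise let $u+1$ be the last of them that is not an update time. Then $u$ is open and $u+2\le\tau_k\le u+H+1$. Moreover $u\in[\tau_l,\tau_{l+1}\wedge\zeta)$ for some $l<k$. The random variable defining $D_k$ is therefore at most
\[
F_k^{-\theta}+\sum_{l<k}\ \sum_{\substack{\tau_l\le u<\tau_{l+1}\wedge\zeta\\u\text{ open}}}\ind\{u+1\text{ is not an update time}\}\sum_{h=2}^{H+1}F_{u+h}^{-\theta}.
\]
Whether $u$ occurs in the $l$-th sum is determined by $\F_u$, and if it does, then $F_u=F_{\tau_l}$. Theorem~\ref{thm:spread} and Lemma~\ref{lem:open} give $D_k\le C+\ell\sum_{l<k}D_l$. As $H$ is a constant, the claim follows by induction.
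\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma=t^{-\theta(m-1)/\kappa}\ge t^{-Q}$. Let $\zeta'$ be the minimum of $\zeta$ and the first time $u$ with $F_u<\sigma$.

We first bound $\Pr[\zeta'\le t]$. In the actual swarm, each pair $(X_u,X_u-V_u)^\top$ satisfies a recursion as in Lemma~\ref{lem:prod}(a), with the bounded additive term $\varphi_1RP_u+\varphi_2SG_u$. So positions and velocities have uniformly bounded moments of order $\kappa/2$. The probability that one of their coordinates exceeds $t^Q$ in absolute value by time $t$ is thus at most $Ct^{1-Q\kappa/2}$. The spread changes only at update times. Lemma~\ref{lem:all} and Markov's inequality therefore give
\begin{equation}\label{eq:bad}
\Pr[\zeta'\le t]\le Ct^{1-Q\kappa/2}+\ell\sigma^\theta\le\ell\,t^{-\theta^2(m-1)/\kappa}.
\end{equation}

Now consider a time $u<T\wedge\zeta'$, and let $b$ be the particle with $P^{(b)}_u=G_u$. Moving it to the first place by Lemma~\ref{lem:sym}, we find
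\[
\sigma\le F_u\le C\prod_{i\ne b}\prod_{j=1}^n|P^{(i)}_{u,j}-G_{u,j}|.
\]
So for some particle $i\ne b$, the values $\rho_1,\dots,\rho_n$ of its coordinates satisfy
\[
\prod_j\rho_j^{\kappa}\ge c\sigma^{\kappa/(m-1)}=ct^{-\theta}.
\]
Since $u<T$, an optimal cell is better than $P^{(i)}_u$. Apply Lemma~\ref{lem:local} to the sides of this cell, recalling that $r\le C$. It shows that $(u,u+N]$ contains an update time with conditional probability at least $t^{-\theta}/\ell$.

Choose $H+1$ disjoint periods in $(0,t]$, each consisting of $\lfloor t/((H+1)N)\rfloor$ blocks of $N$ iterations. One of the periods contains no update time. Hence
\[
\Pr[T\wedge\zeta'>t]\le(H+1)\big(1-t^{-\theta}/\ell\big)^{\lfloor t/((H+1)N)\rfloor},
\]
which decays faster than any power of $t$. Together with \eqref{eq:bad}, this gives $\Pr[T>t]\le t^{-\theta^2(m-1)/\kappa+o(1)}$. The theorem follows because $\theta<1$ was arbitrary.
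\end{proof}

\begin{corollary}
Let $\kappa<\infty$ and $m>\kappa+1$. Let $f:\R^n\to\R$ be continuous with bounded sublevel sets, and let $\epsilon>0$. Run the basic PSO, evaluating $f$ at the point of $h\mathbb Z^n$ nearest to each position. For every sufficiently small $h>0$, the expected number of evaluations until a value below $\min f+\epsilon$ is seen is finite.
\end{corollary}

\begin{proof}
For small $h$, the best grid points have values below $\min f+\epsilon$. The update equations commute with scaling, and scaling by $1/h$ turns the evaluated function into a step function. Apply Theorem~\ref{thm:upper} with a tolerance so small that only optimal cells are accepted.
\end{proof}

\section{Conclusions}

When the objective function is evaluated on a grid, the basic PSO needs no added noise. The plateaus keep the personal bests apart, so the swarm does not converge, and its bursts eventually reach a global optimum. If $\kappa$ is finite, the expected FHT is finite on all step functions exactly when $m>\kappa+1$. This quantifies the conflict between stochastic convergence and finite FHT raised in \cite{LW}: each further stable moment costs one more particle.

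Our constants depend on the function, the dimension and the mesh, and we claim no polynomial bound in these quantities. The proof also uses that the plateaus are axis-parallel boxes, because this makes the probabilities in Lemma~\ref{lem:open} factorise. We leave open what the threshold is for curved plateaus, which arise when function values are rounded instead of search points.

\end{document}
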